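# A Decidability Dichotomy for ω-Regular Specifications under Probabilistic Total Store Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear-time specifications can be verified for finite-state programs under Total Store Ordering (TSO) and its probabilistic version PTSO. A specification is a language of events, and events label program transitions. It may require events to come from the same process, but not from different processes. We prove three dichotomies, each with a decidable criterion.
(i) *Regular Reachability:* for a regular language $K$, reachability between empty-buffer TSO configurations along a trace in $K$ is decidable exactly when $K$ cannot force processes into lockstep.
(ii) *Almost-Sure ω-Regular Properties:* for an ω-regular language $L$, almost-sure satisfaction under PTSO is decidable exactly when $L$ is invariant under a corresponding closure operation on a finite monoid.
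(iii) *Global Targets:* for a target given by tuples of colours of local states, almost-sure reachability under PTSO is decidable exactly when each connected component of its complement is a down-set in a product of chains.
The algorithms work for any number of processes. They rest on a Higman-type theorem, proved with factorization forests, which guarantees that regular invariants exist.

## 1 Introduction

Under Sequential Consistency, a finite-state concurrent program has finitely many configurations, and any ω-regular specification can be checked on its product with an automaton. Under TSO, each process sends its writes to memory through an unbounded FIFO buffer. Reachability of control states remains decidable, but repeated reachability does not [7]. To recover liveness verification, Abdulla, Atig, Agarwal, Godbole and Krishna [1] introduced PTSO, in which scheduling and buffer updates are random. They showed how to decide whether an instruction label is reached, once or infinitely often, with probability one or zero.

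A label concerns a single process. Requirements such as mutual exclusion, order of service and turn taking relate several processes. The natural next step is a product with an automaton, and [4] reduces ω-regular verification to reachability in such products. However, the product is not a TSO program. The automaton sees the events of all processes immediately, whereas processes see each other's writes only after a delay. The theorem of [7] therefore does not apply.

This difference matters. Suppose that one process emits events $a$ and another emits events $b$. We will see that one can decide whether the events almost surely alternate. One cannot decide whether the alternation almost surely breaks.

The cause is *lockstep*. A process that keeps its buffer nonempty cannot promptly acknowledge what it reads. It may therefore sleep unnoticed through whole rounds of the other processes, and data circulating through its buffer can be lost. A specification that detects every such *nap* turns the buffer into a perfect queue. Our main work is to show that this is the only source of undecidability.

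We use the programs of [1], including compare-and-swap, started with empty buffers. Events are attached to transitions and may depend on the value read. They are grouped into *roles*. Each role is played by one process, and a process may play several roles.

**Regular Reachability** (Sec. 5). Call a regular language *tolerant* if, whenever it accepts a periodic behaviour, it also accepts a version with naps. We show that reachability along a trace in $K$ is decidable if and only if $K$ is tolerant. This also classifies the regular safety properties under classical TSO. The case $K=\Sigma^*$ is the decidability theorem of [7].

**Almost-Sure ω-Regular Properties** (Sec. 6). For every ω-regular specification, we determine whether its almost-sure satisfaction under PTSO is decidable. If both the specification and its complement meet our criterion, its probability can also be approximated to any precision.

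**Global Targets** (Sec. 7). We extend the almost-sure reachability problem of [1] from labels to conditions on the local states of several distinct processes. Here the criterion is combinatorial. A single global control state is a decidable target, and so is a violation of mutual exclusion. A union of two conditions of the form "$p$ is in region $X$ while $q$ is in region $Y$" is not.

The appendix contains the proofs of all lemmas.

## 2 Preliminaries

*Words.* Let $\Sigma^\infty=\Sigma^*\cup\Sigma^\omega$. We call $L\subseteq\Sigma^\infty$ *ω-regular* if its finite part is regular and its infinite part is ω-regular in the usual sense. A *cut* of a word is a factorization into a prefix and a suffix.

*Monoids.* Besides Ramsey's theorem we use three facts. The first two are standard [15]. The third is Simon's factorization forest theorem [16].

- **(M1)** For ω-regular $L$ one can compute a morphism $\mu$ from $\Sigma^*$ onto a finite monoid $M$ that *recognizes* $L$: if $\mu(u_i)=\mu(v_i)$ for all $i\ge0$, then $u_0u_1\cdots\in L$ iff $v_0v_1\cdots\in L$. The statement $me^\omega\in L$ is thus meaningful for $m,e\in M$.
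- **(M2)** A finite monoid $N$ has a least nonempty two-sided ideal $\min(N)$. If $e\in\min(N)$ is idempotent, then $eNe$ is a group with identity $e$.
- **(M3)** Let $\nu$ be a morphism from $B^*$ to a finite monoid. Put $X_0=B\cup\{\varepsilon\}$ and $X_{i+1}=X_iX_i\cup\bigcup_e(X_i\cap\nu^{-1}(e))^+$, where $e$ ranges over idempotents. Then $X_h=B^*$ for some $h$.

The image of a word under a morphism is called its *value*.

## 3 Concurrent Programs and Operational Semantics

*Programs.* A program has finitely many processes, registers and shared variables, over a finite data domain. A *local state* consists of an instruction label and the register values of one process. Each process is thus a finite automaton whose transitions carry operations $\mathsf{nop}$, $\mathsf{rd}(\xi,d)$, $\mathsf{wr}(\xi,d)$ or $\mathsf{cas}(\xi,d,d')$, where $\xi$ is a shared variable. A failed compare-and-swap (CAS) that finds the value $d$ is the operation $\mathsf{cas}(\xi,d,d)$.

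*Classical TSO.* A configuration consists of the local states, the memory, and one FIFO buffer per process. A *step* executes a transition:

- A write appends a message to the buffer of its process.
- A read returns the newest value for $\xi$ in that buffer, or the memory value if there is none.
- A CAS requires that buffer to be empty and $\xi$ to hold $d$, and sets $\xi$ to $d'$.

An *update* moves the oldest message of a buffer to memory. A *path* is a finite sequence of steps and updates. A configuration is *plain* if all buffers are empty. It is *B-plain* if it is plain and is reachable from every plain configuration that it can reach.

*PTSO.* The Markov chain of [1] repeatedly selects an enabled process according to positive weights, executes its step, and performs a uniformly chosen sequence of updates. We need only two facts [1, Secs. 4 and 5].

- **(F1)** From a plain configuration, the paths of positive probability are exactly the TSO paths. Their probabilities are computable.
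- **(F2)** Almost every run visits B-plain configurations infinitely often.

There are finitely many plain configurations. Hence a run that reaches a B-plain configuration $\gamma$ almost surely takes every path from $\gamma$ to $\gamma$ infinitely often.

*Events.* Fix a finite alphabet $\Sigma$ of events, partitioned into *roles*. A program comes with a partial map from its transitions to $\Sigma$, such that all transitions with events of one role belong to the same process. The *trace* of a path or run is its sequence of events. The trace of a run may be finite.

Two extreme cases are useful. Singleton roles say nothing about which process emits which event. A single role describes one process.

## 4 Naps: Concepts and Properties

Given a set $A$ of letters, let $\bar z$ be the word $z$ with the letters of $A$ erased. Consider a cut $z^iz_1\mid z_2z^j$ of a power of $z=z_1z_2$. A *nap* inserts $\overline{z_2z_1}$ at this cut, so that a whole period passes in which $A$ does nothing.

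Let $\mathrm{Nap}_A(z)$ be the set of words obtained from some $z^n$, $n\ge1$, by one or more naps. Several naps may use the same cut. Note that $\mathrm{Nap}_A(z^k)\subseteq\mathrm{Nap}_A(z)$. A *team* is a union of roles.

**Definition 1.** A regular language $K\subseteq\Sigma^*$ is *tolerant* if, for all teams $A$ and words $x,z,y$,
$$xz^+y\subseteq K\quad\Longrightarrow\quad x\,\mathrm{Nap}_A(z)\,y\cap K\neq\emptyset .$$

Let $\mu$ map $\Sigma^*$ onto a finite monoid $M$. A *pattern* is a tuple $(A,x,z,y)$ where $A$ is a team and $\mu(z)$ is idempotent. A set $P\subseteq M$ is *closed* if, for every pattern,
$$\mu(x\,\mathrm{Nap}_A(z)\,y)\subseteq P\quad\Longrightarrow\quad\mu(xzy)\in P .$$
Intersections of closed sets are closed, and so are $\emptyset$ and $M$.

**Lemma 1.** *A set $P$ is closed iff $\mu^{-1}(M\setminus P)$ is tolerant. Closedness, and hence tolerance, is decidable.*

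*Example 1.* Suppose that $\mu$ depends only on the projection to one role, or that $M$ is a group, or that $M$ lies in the class DA. In each case there is $k\ge1$ with $\mu(z\bar z^kz)=\mu(z)$ for all patterns, so every set is closed. The same holds for products of such morphisms. This covers Boolean combinations of properties of single roles and properties definable in two-variable first-order logic with order [9].

*Example 2.* Let $\{a\}$ and $\{b\}$ be the roles. The language $(ab)^*$ is not tolerant: for $A=\{a\}$ and $x=z=y=ab$, every nap creates a factor $bb$. The language $\Sigma^*(aa+bb)\Sigma^*$ is tolerant, since a nap in the middle of $xz^4y$ preserves all factors of length two.

## 5 Regular Reachability

> **Given:** a program and plain configurations $\gamma,\gamma'$.
>
> **Reg_Reach($K$): Determine** whether some path from $\gamma$ to $\gamma'$ has its trace in $K$.

We first represent paths by a rewriting system on words. We then show that tolerance gives this system a regular invariant. Finally, we turn any failure of tolerance into a perfect queue.

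### 5.1 Drafts

Fix an instance. Let $\Gamma$ be the finite alphabet of steps and updates $\mathsf{up}(p,\xi,d)$. Each read has two versions: an *own read* is served by the buffer, and a *memory read* by the memory. The *record* of a path is its sequence of letters.

At a position in any word over $\Gamma$, the variable $\xi$ *holds* the value written by the nearest update or CAS on $\xi$ to the left. If there is none, it holds its value in $\gamma$. A word is *consistent* if every memory read and every CAS finds the value it requires.

We build records by letting each process advance at its own pace. A *draft* is any word over $\Gamma$. The state of $p$ in a draft is the target of its last step, or its state in $\gamma$ if it has no step. To *extend* a draft, choose a transition leaving the state of some process $p$, and insert it anywhere to the right of all steps of $p$, subject to three rules.

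1. For $\mathsf{wr}(\xi,d)$, also append $\mathsf{up}(p,\xi,d)$ at the right end.
2. A CAS must be inserted at the right end.
3. For $\mathsf{rd}(\xi,d)$: if updates of $p$ on $\xi$ lie to the right of the chosen position, the last one must carry $d$, and the read is an own read. Otherwise it is a memory read.

A draft is *final* if it is consistent and ends with the local states and memory of $\gamma'$.

**Lemma 2.** *The final drafts derivable from $\varepsilon$ are exactly the records of paths from $\gamma$ to $\gamma'$.*

### 5.2 Regular Invariants

Let $H$ be a regular language of consistent words. We compare factors of drafts by what the processes that lag behind can still do in them.

For $B\subseteq\Gamma$, let $\Pi$ be the set of processes that have no step in $B$. Let $A$ be the set of their steps other than CAS steps. As before, a bar erases $A$. For $w,w'\in B^*$ and $n\in\mathbb N$, write $w\preceq_nw'$ if the following holds.

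> Suppose that $xzy\in H$, where $z\in(A\cup B)^*$ has at most $n$ letters from $A$ and $\bar z=w$. Then $xz'y\in H$ for some $z'\in(A\cup B)^*$ with $\overline{z'}=w'$ in which each process of $\Pi$ has the same sequence of steps as in $z$.

Each $\preceq_n$ is a preorder compatible with concatenation.

Call $H$ *elastic* if for every $B$ there are a morphism $\nu$ from $B^*$ to a finite monoid and a number $\ell\ge1$ with the following property. For every idempotent $e$, every $W\in(\nu^{-1}(e))^\ell$ and every $n$, there is $D\ge1$ such that
$$W\ \preceq_n\ Wg_1Wg_2\cdots g_DW\qquad\text{for all }g_1,\dots,g_D\in\nu^{-1}(e)\cup\{\varepsilon\}.\tag{$*$}$$
Since $\nu(W)=e$, any larger $D$ then works too. Intuitively, the lagging processes can sleep through the extra material $g_i$ if they are offered enough copies of $W$.

**Lemma 3 (Stretching Lemma).** *If $K$ is tolerant, then the set of consistent words with trace in $K$ is elastic.*

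A sequence $w_0,w_1,\dots$ in $B^*$ is *stable* if, for all $i$ and $n$, we have $w_i\preceq_nw_j$ for all sufficiently large $j$. The next lemma takes the place of Higman's lemma.

**Lemma 4 (Stability Lemma).** *If $H$ is elastic, then for every $B$, every infinite sequence in $B^*$ has a stable subsequence.*

Call a draft *good* if some final draft in $H$ is derivable from it.

**Lemma 5.** *If $H$ is elastic, then the set of good drafts is regular.*

*The algorithm.* For elastic $H$, we decide whether $\varepsilon$ is good by running two searches in parallel. The first enumerates derivations from $\varepsilon$. The second enumerates regular sets $G\subseteq\Gamma^*$ and tests three conditions:

- $G$ contains all final drafts in $H$;
- $G$ contains every draft that has an extension in $G$;
- $\varepsilon\notin G$.

The tests are effective, because extension is a rational relation. A set that passes them contains all good drafts, and so proves that $\varepsilon$ is not good. Conversely, if $\varepsilon$ is not good, Lemma 5 provides such a set. By Lemma 2, we can therefore decide whether $H$ contains the record of a path from $\gamma$ to $\gamma'$.

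### 5.3 Simulating a Perfect Queue

A *queue machine* is a deterministic finite automaton with one FIFO queue, initially empty. Each instruction enqueues a symbol, or dequeues a symbol and branches on it. Whether it reaches its halting state is undecidable.

Our constructions use three processes. A *worker* emits the events of a team $A$, and a *controller* emits the others. The third process toggles a shared bit forever, and the controller reads this bit to make free choices. Using handshakes, controller and worker can emit any fixed word in exactly the given order. We say that they emit it *synchronously*.

**Lemma 6 (Simulation Lemma).** *Let $A$ be a team, let $x,z,y\in\Sigma^*$ where $z$ contains a letter of $A$, and let $\mathcal Q$ be a queue machine. One can construct a routine with these properties.*

1. *Every execution can be completed, restoring the plain configuration in which it started, apart from the controller's position in the calling code.*
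2. *Every complete execution has its trace in $xz^+y\cup x\,\mathrm{Nap}_A(z)\,y$. If $\mathcal Q$ does not halt, the trace is in $x\,\mathrm{Nap}_A(z)\,y$.*
3. *If $\mathcal Q$ halts, some complete execution has its trace in $xz^+y$.*

### 5.4 Decidability

If $K$ is tolerant, Lemma 3 and the algorithm above solve Reg_Reach($K$). Otherwise, take $A,x,z,y$ violating Definition 1. The word $z$ contains a letter of $A$, since otherwise $\mathrm{Nap}_A(z)\subseteq z^+$. The program that runs the routine once has a complete execution with trace in $K$ iff $\mathcal Q$ halts. This proves the first dichotomy.

**Theorem 1.** *Let $K$ be a regular language over an alphabet with roles. If $K$ is tolerant, then Reg_Reach($K$) is decidable, uniformly in $K$. Otherwise it is undecidable, already for three processes. Tolerance is decidable.*

A regular safety property is given by its language $K=K\Sigma^*$ of bad prefixes. Every path extends by updates to a plain configuration, and every execution of the routine extends to a complete one. Hence the same argument shows that such a property can be checked under TSO iff $K$ is tolerant.

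## 6 Almost-Sure ω-Regular Properties

> **Given:** a program and a plain configuration $\gamma_{init}$.
>
> **Almost_Sure($L$): Determine** whether the trace of a run from $\gamma_{init}$ lies in $L$ with probability one.

The almost-never problem for $L$ is the almost-sure problem for its complement, so it is covered too.

### 6.1 Profiles

Let $\mu:\Sigma^*\to M$ recognize $L$. A *profile* is a pair $(P,N)$, where $N$ is a submonoid of $M$ and $P\subseteq M$ satisfies $PN\subseteq P$. It *satisfies* $L$ if $me^\omega\in L$ for all $m\in P$ and all idempotents $e\in\min(N)$.

A B-plain configuration $\gamma$ has a profile $(P_\gamma,N_\gamma)$. The set $P_\gamma$ consists of the values of traces of paths from $\gamma_{init}$ to $\gamma$, and $N_\gamma$ of those from $\gamma$ to $\gamma$.

**Lemma 7.** *The trace lies in $L$ almost surely iff the profile of every B-plain configuration satisfies $L$.*

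The *closure* of a profile is the least profile that contains it componentwise and has two closed components. In general we cannot compute the profile of $\gamma$, but we can always compute its closure.

**Definition 2.** $L$ is *nap-invariant* if every profile satisfies $L$ exactly when its closure does.

There are finitely many profiles, so this condition is decidable by Lemma 1.

### 6.2 Decidability

Suppose that $L$ is nap-invariant. Compute the B-plain configurations, using Theorem 1 with $K=\Sigma^*$. For each such $\gamma$ and each closed $C\subseteq M$, decide whether $P_\gamma\subseteq C$ and whether $N_\gamma\subseteq C$. These are instances of Reg_Reach for the tolerant language $\mu^{-1}(M\setminus C)$. The answers determine the closure of $(P_\gamma,N_\gamma)$. By Lemma 7 and invariance, it remains to test whether all these closures satisfy $L$.

Now suppose that $L$ is not nap-invariant. The closure of a profile is reached by finitely many *additions*. An addition takes a pattern for which $\mu(x\,\mathrm{Nap}_A(z)\,y)$ lies in one component, adds $\mu(xzy)$ to that component, and forms the generated profile. So some addition leads from a profile $(P,N)$ to a profile $(P',N')$ such that exactly one of the two satisfies $L$.

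Here $P\ne\emptyset$, since otherwise $P'=\emptyset$ and both satisfy $L$. Also, $z$ contains a letter of $A$, since otherwise nothing is added. Given a queue machine $\mathcal Q$, build the following program.

- The controller freely chooses and executes one *initial task*. For each $m\in P$ there is an initial task that synchronously emits a word of value $m$.
- It then forever chooses and executes *loop tasks*. For each $m\in N$ there is a loop task that synchronously emits a word of value $m$.
- The routine of Lemma 6 for the pattern is one more task. It is an initial task if the addition is to $P$, and a loop task if it is to $N$.

Let $\gamma$ be the idle plain configuration at the head of the loop. It is reachable from every reachable configuration, so it is B-plain and almost surely visited. The proof of Lemma 7 then shows that $L$ holds almost surely iff the profile of $\gamma$ satisfies $L$. By Lemma 6, this profile is $(P,N)$ if $\mathcal Q$ does not halt, and $(P',N')$ if it does. We have proved our main result.

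**Theorem 2.** *Let $L$ be an ω-regular language over an alphabet with roles. If $L$ is nap-invariant, then Almost_Sure($L$) is decidable. Otherwise it is undecidable, already for three processes. Nap-invariance is decidable.*

In particular, Definition 2 does not depend on the choice of $\mu$. All languages of Example 1 are nap-invariant. They include the label properties of [1].

*Example 3.* With roles $\{a\}$ and $\{b\}$, let $L$ consist of the traces containing $aa$ or $bb$. The profile with $P=\mu(\Sigma^*(aa+bb)\Sigma^*)$ and $N=\mu((ab)^*)$ satisfies $L$. As in Example 2, one addition puts the value of an alternating word into $P$. The resulting profile has the same closure but does not satisfy $L$. So Almost_Sure($L$) is undecidable. For the complement of $L$, the problem asks that no path have a trace in $\Sigma^*(aa+bb)\Sigma^*$, which is decidable by Theorem 1.

### 6.3 Approximate Quantitative Analysis

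Suppose that $L$ and its complement are both nap-invariant. For a plain configuration $\gamma_0$ and $m=\mu(u)$, let $f(\gamma_0,m)$ be the probability that $u$, followed by the trace of a run from $\gamma_0$, lies in $L$.

We can decide whether this number is $1$ and whether it is $0$. To do so, apply Sec. 6.2 from $\gamma_0$ with the profiles $(mP_\gamma,N_\gamma)$. The tests remain effective because $\{s: ms\in C\}$ is closed whenever $C$ is.

By Lévy's zero-one law, the values of $f$ at the plain configurations of almost every run converge to $0$ or $1$. Since $f$ takes finitely many values, almost every run reaches a pair where $f\in\{0,1\}$. As in [1, Sec. 7], enumerate paths breadth first, stopping each at its first such pair. Continue until the stopped paths have total probability at least $1-\epsilon$, and return the probability of those stopped with $f=1$.

**Corollary 1.** *If $L$ and its complement are nap-invariant, the probability of $L$ can be approximated within any $\epsilon>0$.*

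## 7 Almost-Sure Reachability of Global Targets

Fix finite sets of *colours* $C_1,\dots,C_k$ and a target $T\subseteq C_1\times\dots\times C_k$.

> **Given:** a program with distinct processes $1,\dots,k$ and possibly further processes, a colouring by $C_p$ of the local states of each $p\le k$, and a plain configuration $\gamma_{init}$.
>
> **Qual_Reach($T$): Determine** whether the tuple of colours almost surely enters $T$.

Two tuples are *adjacent* if they differ in exactly one coordinate. A set $S$ of tuples is a *staircase* if each $C_p$ can be totally ordered so that $S$ is downward closed in the product order.

### 7.1 Staircases

Suppose that every connected component of the complement of $T$ is a staircase. If the initial tuple is in $T$, the answer is yes. Otherwise, let $S$ be its component. A path avoids $T$ iff it stays in $S$.

**Lemma 8.** *If $S$ is a staircase, then the set of consistent words along which the tuple of colours stays in $S$ is elastic.*

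By (F1) and (F2), $T$ is missed with positive probability iff some path stays in $S$ and ends in a plain configuration from which $T$ is unreachable. These configurations are computable by Theorem 1 with $K=\Sigma^*$. The existence of the path is decidable by Lemma 8 and Sec. 5.2.

### 7.2 Other Targets

Let $U$ be a connected set of tuples outside $T$. We say that $U$ *binds* $p$ if $U$ is nonempty and, for each colour $c$ that $p$ takes in $U$, some $h\in U$ has $h[p\leftarrow c]\in T$.

**Lemma 9.** *If some component of the complement of $T$ is not a staircase, then some set binds some process.*

Suppose that $U$ binds $p$. Take colour changes as events, and let $A$ consist of those of $p$. Let $z$ describe a closed walk in $U$ through all its tuples. It contains a letter of $A$, since $p$ must take at least two colours in $U$.

Start at the first tuple of the walk, run the routine of Lemma 6 once with $x=y=\varepsilon$, and change no colour afterwards. Process $p$ is the worker. The controller is an extra process, and it has the other colour changes performed synchronously by their own processes. This does not affect the proof of Lemma 6.

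The routine almost surely completes. A trace in $z^+$ stays in $U$. During a nap, $p$ keeps one colour while the others go through all their tuples in $U$, so $T$ is entered. Thus $T$ is reached almost surely iff $\mathcal Q$ does not halt.

**Theorem 3.** *Qual_Reach($T$) is decidable iff every connected component of the complement of $T$ is a staircase.*

With colours $\{0,1\}$, the targets "all processes have colour 1" and "at least two processes have colour 1" are decidable. With two processes and colours $\{0,1,2\}$, the target $\{(1,1),(2,2)\}$ is undecidable.

**Related Work.** The closest results are the decidability of TSO reachability [7], the label problems for PTSO [1], and the reduction of ω-regular verification to variants of reachability in [4]. Theorem 1 determines which regular variants are solvable under TSO, and Theorem 2 determines which specifications can be verified by any method. We know of no earlier classification of either kind. Without probabilities, several specific progress conditions are undecidable [19].

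For probabilistic lossy channel systems, all almost-sure ω-regular properties of control states are decidable [5]. The authors of [1] remark that no reduction from PTSO to these systems is known. By Example 3, no effective translation preserves all almost-sure ω-regular properties of traces.

Drafts adapt the single-buffer semantics of [3]; see also [2]. Perfect queues are simulated in TSO *games* in [17, 18], by protocols that detect message loss. Our simulation uses the same general idea, with the specification in place of an opponent. The enumeration of regular invariants goes back to Pachl [14].

Deriving regularity from well-quasi-orders is due to [10], and such orders were related to finite semigroups in [12]. Factorization forests are used to analyse well-quasi-orders in [13]. Lemma 4 is a Noetherianity statement in the spirit of the topological Higman lemma [11]. The language $(ab)^*$ is also a known obstruction for commutation closure [8] and constrained shuffles [6].

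## 8 Conclusions, Discussions, and Perspectives

We have classified regular reachability under TSO, and almost-sure ω-regular properties and global targets under PTSO. In each case the problem is decidable unless its answer can depend on exact lockstep. The probabilistic results use only (F1) and (F2), so they hold for all memoryless scheduling and update policies with these properties.

*Distinct Processes.* Theorems 1 and 2 let a process play several roles. For two roles they remain exact if this is forbidden, since our reductions then separate the roles. For three or more roles that must be played by distinct processes, the criteria remain sufficient, but we have an exact answer only for the targets of Theorem 3.

*Complexity and Approximation.* Our algorithm gives no complexity bound, and the case $K=\Sigma^*$ is already non-primitive recursive [7]. Corollary 1 gives only a sufficient condition for approximability. We leave both questions open.

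## A Naps: Proofs for Sec. 4

### Proof of Lemma 1

Let $K=\mu^{-1}(M\setminus P)$. If a pattern has $\mu(xzy)\notin P$, then $xz^+y\subseteq K$. So tolerance implies closedness. Conversely, let $P$ be closed and $xz^+y\subseteq K$. Apply closedness to a power $z^k$ of idempotent value, and use $\mathrm{Nap}_A(z^k)\subseteq\mathrm{Nap}_A(z)$.

For decidability, fix $A$. Let $I(z)$ be the set of values of the words obtained from a single copy of $z$ by one or more naps. Then $\mu(\mathrm{Nap}_A(z))$ consists of the products over $I(z)\cup\{\mu(z)\}$ with at least one factor in $I(z)$.

For each $m$, the set $\{z:m\in I(z)\}$ is effectively regular. At each cut $z_1\mid z_2$, an automaton keeps the value of the word produced so far, the value $\mu(\bar z_1)$, and a guess for $\mu(\bar z_2)$ which it verifies as it reads on. Hence the finite set of all pairs $(\mu(z),I(z))$ is computable, and it determines which sets are closed. ∎

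## B Regular Reachability: Proofs for Sec. 5

### Proof of Lemma 2

Let $R$ be a final draft derived from $\varepsilon$. Each update lies to the right of the write that appended it, and the updates of a process are ordered as its writes. So we can read $R$ from left to right as operating on FIFO buffers, which end up empty.

When a step of $p$ was inserted, all earlier steps of $p$ were present, and no later ones. Hence the buffer of $p$ just before this step consists of the updates of $p$ that were then to its right. By rules 2 and 3, each CAS finds an empty buffer, each own read gets the newest buffered value, and each memory read finds no message for its variable. Consistency supplies the correct memory values. So $R$ is a record of a path from $\gamma$ to $\gamma'$.

Conversely, let $R$ be such a record. It is clearly final. Call updates and CAS steps *modifications*. The *cause* of an update is its write, and a CAS is its own cause. Within a process, causes are ordered as their modifications, because buffers are FIFO and a CAS needs an empty buffer.

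Go through the modifications of $R$ from left to right. For the next one, belonging to $p$, insert the missing steps of $p$ up to and including its cause. Place each as in $R$, relative to the letters already present. At the end insert the remaining steps, which are reads and $\mathsf{nop}$s.

When a cause is inserted, all letters present precede its modification in $R$. So rules 1 and 2 are respected. The updates of $p$ that are present are always those of its inserted writes. So those to the right of a newly inserted read form its buffer, and rule 3 is respected. ∎

### Proof of Lemma 3

Let $H$ be the set of consistent words with trace in $K$. Fix $B$, and with it $\Pi$ and $A$.

*Step 1: tolerance lifts to $H$.* We claim that if $v\in(A\cup B)^*$ and $xv^+y\subseteq H$, then $x\,\mathrm{Nap}_A(v)\,y$ meets $H$.

Erasing $A$ from a factor of $v$ erases from its trace exactly the team of roles played by $\Pi$. Apply Definition 1 to this team and the traces of $x,v,y$, and make the naps at corresponding cuts of a power of $v$. The resulting word has its trace in $K$. It is obtained from some $xv^my$ by erasing letters of $A$. These do not modify memory, so the word is consistent.

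*Step 2: naps in a non-periodic word.* Let $\nu:\Gamma^*\to M$ be the syntactic morphism of $H$. We use its restriction to $B^*$. Fix an idempotent $e$ and put $X=B^*\cap\nu^{-1}(e)$.

Let $v\in(A\cup B)^*$ with $\bar v\in X$. A *long nap* at a cut $v=v'v''$ inserts $\overline{v''}\,g\,\overline{v'}$ for some *filler* $g\in X$. Let $J(v)$ be the set of values of the words obtained from $v$ by one or more long naps. These values do not depend on the fillers.

Put $r=2|M|+1$. By Ramsey's theorem, choose $\ell$ so that every colouring of the pairs from $\{0,\dots,\ell\}$ by $M\times2^M$ has a monochromatic set of size $r+1$.

Let $W=u_1\cdots u_\ell$ with all $u_i\in X$, and suppose that $xzy\in H$ with $\bar z=W$. Write $z=z_1\cdots z_\ell$ with $\bar z_i=u_i$. Colour $i<j$ by $(\nu(v),J(v))$, where $v=z_{i+1}\cdots z_j$. We obtain adjacent factors $v_1,\dots,v_r$ of $z$ with a common colour $(f,J)$, where $f$ is idempotent.

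Write $xzy=x_0v_1\cdots v_ry_0$ and $v=v_1$. Then $x_0v\,(vv)^+\,vy_0\subseteq H$. Apply Step 1 to $vv$. A nap for $vv$ is a long nap in a copy of $v$, with filler $\bar v$. Hence $H$ contains a word of value
$$\nu(x_0)\,f\,s_1\cdots s_k\,f\,\nu(y_0),$$
where all $s_i\in J\cup\{f\}$, and one distinguished $s_i$ lies in $J$.

Any product in $M$ equals the product of a subsequence with fewer than $|M|$ factors. Shorten the products on both sides of the distinguished factor, and then pad with copies of $f$ at the end. We may thus assume $k=r-2$.

Since $J(v_{i+1})=J$ and $\nu(v_{i+1})=f$, we can realize each $s_i$ on $v_{i+1}$, either by long naps or by leaving it unchanged. So $z$ admits $t\ge1$ long naps, all inside $v_2,\dots,v_{r-1}$, such that the resulting word $z'$ satisfies $xz'y\in H$ for every choice of fillers. The letters of $A$ are untouched.

*Step 3: choosing the fillers.* For a nap in $v_i$, write $W=\alpha\,\bar v_i\,\beta$. Both $\alpha$ and $\beta$ lie in $X$. Choose the filler $\beta h\alpha$, with any $h\in X\cup\{\varepsilon\}$. If the nap corresponds to the cut $W=W'W''$, it now inserts $W''hW'$. Doing this for all $t$ naps gives
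$$\overline{z'}=Wh_1W\cdots h_tW,$$
with arbitrary $h_1,\dots,h_t\in X\cup\{\varepsilon\}$. For any $D\ge t$, we obtain the right side of $(*)$ by taking $h_i=g_i$ for $i<t$ and $h_t=g_tW\cdots Wg_D$.

For fixed $W$ and $n$, there are finitely many choices of $z$, $\nu(x)$ and $\nu(y)$. The largest of the corresponding numbers $t$ is a suitable $D$. ∎

### Proof of Lemma 4

Call a set of words *Noetherian* if every sequence in it has a stable subsequence. Subsequences and termwise products of stable sequences are stable. Hence finite sets are Noetherian, and the property is preserved by subsets, finite unions and concatenation.

By (M3), it suffices to show that $X^+$ is Noetherian whenever $X\subseteq\nu^{-1}(e)$ is Noetherian and $e$ is idempotent. The set $Y=X^\ell$ is Noetherian, and $X^+\subseteq Y^*(X\cup\{\varepsilon\})^\ell$. So it suffices to treat $Y^+$.

Regard elements of $Y^+$ as nonempty lists $y_1\cdots y_m$ of *blocks* from $Y$. The *pairs* of a list are the $(y_i,y_{i+1})$, and pairs are compared componentwise. A list *$n$-contains* $\pi_1,\dots,\pi_r$ if it has pairs $\succeq_n\pi_1,\dots,\succeq_n\pi_r$ at strictly increasing positions. A sequence of lists is *bad* if it has no stable subsequence.

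**Claim.** Let $(w_j)$ be bad, and let $E$ be the set of all its pairs. Then there are $\pi\in E$, a number $n$, and a bad sequence whose pairs lie in $E$ and are not $\succeq_n\pi$.

The claim implies the lemma. Iterating it from a bad sequence gives pairs $\pi_1,\pi_2,\dots$ and numbers $n_1,n_2,\dots$ with $\pi_i\not\preceq_{n_i}\pi_j$ for all $i<j$. But $Y$ is Noetherian, so some subsequence of these pairs is stable in both components. This is a contradiction.

To prove the claim we distinguish two cases.

*Case 1: for some $n$ and $\pi_1,\dots,\pi_r\in E$, infinitely many $w_j$ do not $n$-contain $\pi_1,\dots,\pi_r$.* In each such list, match $\pi_1,\pi_2,\dots$ greedily from the left, and cut between the two blocks of each matched pair. This gives at most $r$ nonempty pieces, and the $i$-th piece has no pair $\succeq_n\pi_i$.

Pass to a subsequence on which the number of pieces is constant. If none of the sequences of $i$-th pieces had a bad subsequence, successive extractions would make them all stable. Their product would be a stable subsequence of $(w_j)$. So for some $i$ the $i$-th pieces have a bad subsequence, and the claim holds with $\pi=\pi_i$.

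*Case 2: for every $n$, every finite sequence over $E$ is $n$-contained in almost all $w_j$.* We show that this contradicts badness. If $E$ is empty, all lists are single blocks, and $Y$ is Noetherian. Otherwise almost all lists have at least two blocks. Pass to a subsequence of these whose first blocks and last blocks form stable sequences. We show that this subsequence is stable.

Fix $n$ and a member $w_i=y_1\cdots y_m$. Choose $D$ so that $(*)$ holds for each of $y_1,\dots,y_m$. For all large $j$, the list $w_j$ has three properties:

- its first block is $\succeq_ny_1$;
- its last block is $\succeq_ny_m$;
- it $n$-contains $2D+1$ copies of $(y_1,y_2)$, followed by $2D+1$ copies of $(y_2,y_3)$, and so on.

Cut $w_j$ inside the middle pair of each of these groups. This gives $m$ segments. The $h$-th segment begins and ends with a block $\succeq_ny_h$, and contains at least $D+1$ such blocks. It therefore has the form $y^{(0)}g_1y^{(1)}\cdots g_Dy^{(D)}$, with all $y^{(s)}\succeq_ny_h$ and all $g_s\in Y^*$. By $(*)$ and compatibility with concatenation, the segment is $\succeq_ny_h$. Hence $w_i\preceq_nw_j$. ∎

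### Proof of Lemma 5

Mark the last occurrence of each letter in a draft. This writes the draft as
$$\Delta=w_1c_1\cdots w_kc_k,\qquad w_i\in B_i^*,\quad B_i=\{c_i,\dots,c_k\}.$$
Call $c_1\cdots c_k$ its *skeleton*. There are finitely many skeletons. Let ${\uparrow_n}\Delta$ be the set of drafts $w'_1c_1\cdots w'_kc_k$ with $w_i'\in B_i^*$ and $w_i\preceq_nw'_i$, in the preorder for $B_i$.

*The set ${\uparrow_n}\Delta$ is regular.* For fixed $w_i$ and $n$, the definition of $\preceq_n$ involves finitely many words $z$, and finitely many contexts up to syntactic equivalence. Each case requires $w_i'$ to lie in a projection of a regular language.

*If $\Delta$ is good by a derivation of length $n$, then every $\Delta'\in{\uparrow_n}\Delta$ is good.* The derivation ends in a final draft
$$R=z_1c_1\cdots z_kc_kz_{k+1}\in H.$$
A step inserted to the left of $c_i$ is not a CAS, and its process has no step in $B_i$. So the definition of $w_i\preceq_nw'_i$ applies to $z_i$. Replacing $z_1,\dots,z_k$ one after another gives
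$$R'=z'_1c_1\cdots z'_kc_kz_{k+1}\in H,$$
in which every process has the same new steps in every segment.

Derive $R'$ from $\Delta'$ by using the same transitions in the same order, placed as in $R'$. Insertions at the right end concern only $z_{k+1}$, which is unchanged. At any stage, the last step of a process is a skeleton letter or a new step. The last update of a process on a variable is a skeleton letter or lies in $z_{k+1}$. These letters are the same in both derivations, and they lie on the same side of the step being inserted by that process. So all insertions are legal.

Likewise, $R$ and $R'$ have the same last step of each process and the same last modification of each variable. So $R'$ is final, and $\Delta'$ is good.

*Finitely many of these sets suffice.* For each good $\Delta$, let $n(\Delta)$ be the length of a witnessing derivation. The set of good drafts is the union of the sets ${\uparrow_{n(\Delta)}}\Delta$. Suppose that no finite subunion equals it. Then there are good drafts $\Delta_1,\Delta_2,\dots$ with $\Delta_j\notin{\uparrow_{n(\Delta_i)}}\Delta_i$ for all $i<j$. By Lemma 4, some subsequence has a constant skeleton and is stable in every segment. This is a contradiction. ∎

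### Proof of Lemma 6

Replacing $z$ by $zz$, we may assume that $z$ has $r\ge2$ occurrences of letters of $A$. Number them $1,\dots,r$. Besides the handshake variables, the routine uses shared variables $\mathtt{offer}$, $\mathtt q_0$ and $\mathtt q_1$, initially $\bot$. The controller modifies memory only by CAS. The queue is kept in the worker's buffer.

*The worker.* In *listening mode* it has an index $i$, initially $1$, and a bit $b$, initially $0$. It repeatedly reads $\mathtt{offer}$.

- If it reads a pair $(i,d)$ with its current index, this read transition emits the $i$-th $A$-letter of $z$. If $i=r$, it then issues an ordinary write of $d$ to $\mathtt q_b$ and flips $b$. It advances $i$ cyclically.
- If it reads $\mathtt{stop}$, it reports $i$ by a CAS and leaves listening mode.
- It ignores all other values.

*The controller* works in three phases.

1. It has $x$ emitted synchronously and puts the worker into listening mode.
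2. It simulates $\mathcal Q$. Before each instruction it may freely choose to *give up*.
   - To enqueue $d$, it goes once through $z$. It emits the letters outside $A$ itself. For the $j$-th $A$-letter, it sets $\mathtt{offer}$ to $(j,d)$ and then back to $\bot$, without waiting.
   - For dequeue number $k=0,1,\dots$, let $b=k\bmod2$. It reads a value $d\neq\bot$ from $\mathtt q_b$, changes $\mathtt q_b$ from $d$ to $\bot$ by a CAS, and then reads $\bot$ from $\mathtt q_{1-b}$. If any of these fails, it gives up. Otherwise the result is $d$.
3. After reaching the halting state or giving up, it sets $\mathtt{offer}$ to $\mathtt{stop}$ and waits for the report $i$. If $i\ne1$, the word $z$ without its first $i-1$ $A$-letters is emitted synchronously. Then $zy$ is emitted synchronously if the halting state was reached, and $\bar zzy$ if the controller gave up. Finally all variables and registers of the routine are reset.

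*Property 1.* The controller can always finish its current instruction and give up. The worker's buffer can then be flushed, so that phase 3 completes. The toggling process can be run back to its starting state.

*Property 2.* The worker never writes $\mathtt{offer}$, so it takes an offer only while that offer is in memory. As $r\ge2$, it takes each offer at most once. The trace between $x$ and $y$ is therefore a power of $z$ with some $A$-letters erased, whose last copy of $z$ is intact.

The remaining $A$-letters have numbers $1,\dots,r,1,\dots,r,\dots$. So each maximal stretch of erased $A$-letters has length divisible by $r$. Such a stretch is a sequence of naps, at the cut just after the preceding remaining $A$-letter, or at the beginning. The word thus lies in $z^+$ if nothing is erased, and in $\mathrm{Nap}_A(z)$ otherwise.

Suppose that nothing is erased. We show that $\mathcal Q$ halts. The controller did not give up, and the worker took every offer. So the worker wrote exactly the enqueued symbols, in order. Write number $k$ went to $\mathtt q_{k\bmod2}$, and was not issued before enqueue number $k$ began.

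We claim that dequeue $k$ returns the value of write $k$, and that at its last read exactly the writes $0,\dots,k$ have reached memory and both variables hold $\bot$. We use induction on $k$, starting from the initial memory.

Since the previous dequeue, the controller has not modified $\mathtt q_{1-b}$, and it finds $\bot$ there. So write $k+1$ has not arrived, and by FIFO order no later write has. The value $d\ne\bot$ in $\mathtt q_b$ therefore came from write $k$, and the CAS removed it. This proves the claim. The simulation was thus a true halting computation of $\mathcal Q$.

*Property 3.* Follow the halting computation without giving up. Let the worker take every offer and issue its writes at once. Let write $k$ reach memory just before dequeue $k$, and flush the remaining writes in phase 3. Nothing is erased. ∎

## C Almost-Sure Properties: Proofs for Secs. 6 and 7

### Proof of Lemma 7

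Fix a B-plain configuration $\gamma$. We show that $(P_\gamma,N_\gamma)$ satisfies $L$ iff almost all runs that visit $\gamma$ have their trace in $L$. The lemma then follows from (F2). Recall that almost all these runs take every loop at $\gamma$ infinitely often.

Suppose that the profile satisfies $L$. Cut such a run at its visits to $\gamma$. By Ramsey's theorem, the pieces can be grouped so that their traces have values $m,e,e,\dots$, with $m\in P_\gamma$ and $e\in N_\gamma$ idempotent. A loop with value in $\min(N_\gamma)$ occurs within some product of the groups of value $e$. Hence $e\in\min(N_\gamma)$, and the trace lies in $L$.

Conversely, let $me^\omega\notin L$, with $m\in P_\gamma$ and $e\in\min(N_\gamma)$ idempotent. With positive probability, a run reaches $\gamma$ with value $m$ and then takes a fixed loop of value $e$. Almost surely it then takes this loop twice in a row infinitely often. Its trace thus splits into factors of values $m,g_1,g_2,\dots$, with all $g_i$ in the finite group $eN_\gamma e$.

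Some value $g$ recurs among the products $g_1\cdots g_i$. So the factors can be regrouped to have values $m,g,e,e,\dots$. Choose $k\ge1$ with $g^k=e$, and words $u,v$ of values $m,g$. By (M1), the trace lies in $L$ iff $uv(v^k)^\omega$ does. This word equals $u(v^k)^\omega$, which is not in $L$. ∎

### Proof of Lemma 8

Order the colours so that $S$ is downward closed. Give each uncoloured process a single dummy colour. Fix $B$, $\Pi$ and $A$.

A *situation* consists of a memory state and colours for the processes outside $\Pi$. A word over $B$ leads from a situation to another one, or fails because a memory read or CAS finds a wrong value. Let $\nu(u)$ record, for every starting situation, this outcome and the set of situations visited. This defines a morphism into a finite monoid. Letters of $A$ do not change situations. We prove $(*)$ with $\ell=2$ and $D=1$.

Let $W=u_1u_2$ with $\nu(u_1)=\nu(u_2)=e$, and let $g\in\nu^{-1}(e)\cup\{\varepsilon\}$. Suppose that $xz_1z_2y$ is consistent and stays in $S$, where $\bar z_i=u_i$. Let $\sigma$ be the situation after $xz_1$. Since $e$ is idempotent, every word of value $e$ leads from $\sigma$ back to $\sigma$, and visits the same situations as $u_2$.

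For each $p\in\Pi$, choose a cut of $z_2$ at which the colour of $p$ is least. Obtain $z_2'$ from $z_2$ by erasing the steps of each $p\in\Pi$ after its cut. Obtain $z_2''$ by erasing those before its cut. Put
$$z'=z_1\,z_2'\,g\,u_1\,z_2''.$$
Then $\overline{z'}=WgW$, and each process of $\Pi$ has the same steps as before.

At each point of $z_2'$ and $z_2''$, the situation is that of the corresponding point of $z_2$, and the colours of $\Pi$ are no larger. During $gu_1$, every situation is one that occurs in $z_2$, and each process of $\Pi$ has its least colour. After $z'$, the memory and all colours are as after $z_1z_2$. Hence $xz'y$ is consistent, and it stays in $S$ because $S$ is downward closed. ∎

### Proof of Lemma 9

Assume that no set binds a process, and let $S$ be a component of the complement of $T$. A tuple adjacent to a tuple of $S$ lies in $S$ or in $T$. Since $S$ itself binds no process, each $q$ has a colour $c_q$ such that $h[q\leftarrow c_q]\in S$ for all $h\in S$.

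Fix $p$. The *section* of a colour $c\in C_p$ is the set of tuples of colours of the other processes that, together with $c$, give a tuple of $S$. Suppose that two colours $c,c'$ have incomparable sections. Let $U$ consist of the tuples of $S$ in which $p$ has colour $c$ or $c'$.

From any tuple of $U$, we can change the other coordinates to the colours $c_q$ one at a time, staying in $U$. The two possible results are adjacent, so $U$ is connected. Incomparability of the sections says that $U$ binds $p$, a contradiction.

So the sections of each process form a chain under inclusion. Order its colours by decreasing section, breaking ties arbitrarily. Lowering one coordinate then preserves membership in $S$, so $S$ is a staircase. ∎
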